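# One Round Is Universal for Federated $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Record-level private federated algorithms differ in whether the server is trusted, whether clients may collude, and how often they communicate. We prove that these choices affect sample complexity only polynomially, and we identify the polynomial. Consider any algorithm that reads $N$ records of $d$ bits from clients with arbitrary distributions and satisfies *weak* federated Gaussian differential privacy (GDP). The output distribution of each client can be reproduced to total variation $\beta$ by a one-round protocol that trusts nobody and satisfies *strong* federated $\mu$-GDP. The protocol needs $\widetilde O(N^2d^{3/2}/(\beta^2\mu))$ records per client. Every one-round protocol needs this many in the worst case, up to the square root of a logarithm. For pure $\varepsilon$-differential privacy the answer is $\Theta(N^2d^2/(\beta^2\varepsilon))$. We also determine the price of collusion when a trusted server serves many clients from one pool of records. The required increase in data stops growing with the number of clients, at a factor $\widetilde\Theta(N\sqrt d)$.

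## 1 Introduction

Federated learning lets institutions learn from each other's data without pooling it. Zheng, Chen, Long and Su [ZCLS21] formulated two record-level guarantees for this setting. *Weak* federated $f$-differential privacy protects a record from any single other client. *Strong* federated $f$-differential privacy protects it from all other clients together. They also proposed a broad family of protocols in which clients send only privatized messages to an untrusted server. With $m$ clients, their Gaussian privacy parameter for the strong notion is $\sqrt{m-1}$ times the one for the weak notion.

This leaves a basic issue open. At one extreme, a trusted server sees all the raw data and the clients never compare their outputs. At the other, each client publishes one private message and trusts nobody.

> *Is there anything that can be learned at the first extreme but not at the second? If not, how much more data does the second require?*

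When each client holds one record, the gap can be exponential [KLNRS11]. We show that a polynomial number of records per client removes the gap for every statistical task. We assume no convexity, no parametric model, and no relation between the clients' distributions. The last point matters, because a client with a different distribution cannot replace the others by collecting more of its own data. Our contributions are as follows.

1. **A universal protocol.** Each client publishes private synthetic records, and the original algorithm is run on them unchanged. If that algorithm reads $N$ records of $d$ bits, then $\widetilde O(N^2d^{3/2})$ real records per client suffice. The output space is unrestricted (Theorem 1).

2. **A matching lower bound.** Every one-round protocol needs $\Omega(N^2d^{3/2})$ records per client, even to reproduce a single bit. The bounds also match in the accuracy and privacy parameters. Under pure privacy they match up to constants (Theorem 2).

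3. **The price of collusion saturates.** Suppose a trusted server answers $m\ge N^2d$ clients from a common pool of records. To pass from weak to strong privacy with small average error, it is necessary and sufficient to enlarge the pool by a factor $\widetilde\Theta(N\sqrt d)$, whatever $m$ is (Theorem 3).

Section 2 describes the protocol, Section 3 analyzes it, and Section 4 gives the lower bound and the result on collusion. All proofs are in the appendices.

### 1.1 Related Work

Private learning without a trusted server has been studied for particular problems, including convex optimization [LR21] and statistical estimation [APP26]. General comparisons between trust models have mostly produced separations. Examples concern local privacy [KLNRS11], interaction in that model [JMR19], and two-party computation on fixed inputs [MMP+10].

The closest comparison is that of Aliakbarpour et al. [ABS+24]. They separate three person-level notions: privacy against one recipient, joint privacy [KPRU14], and privacy of a public broadcast. Their example has more coordinates per record than there are clients. We prove general simulations in the opposite direction, at record level. We know of no earlier theorem of this kind for arbitrary algorithms and heterogeneous clients.

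Private synthetic data can preserve exponentially many linear queries [BLR08, HR10], convex minimization problems [Ull15], or Euclidean vector queries [GKK+24]. One can apply the last result to our problem by replacing records one at a time. This calls for accuracy $1/N$ on about $2^{Nd}$ queries and leads to $N^3d^{3/2}$ records. The optimal quadratic rate needs an error bound that depends on variance, and a replacement argument that can exploit it.

Our local fitting step draws on two lines of work. Relative-error release under approximate privacy is due to Ghazi et al. [GGK+25], who also withdraw domain points from further updates. Variance-dependent updates appear in [BLB26]. The square-root rate under pure privacy was obtained by Fitzsimons [Fit26] and made efficient by Zou [Zou26]. Both treat a multiplicative-weights transcript as a single output. We need a variance-dependent guarantee under GDP, and we prove one directly.

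We also use Owen's formula for Shapley values [Owe72], Gaussian sign rounding as in proofs of Grothendieck's inequality [AN06], and Maurey's sampling argument [Pis81]. Theorem 2 uses near-orthogonality in the manner of statistical-query lower bounds [BFJ+94]. Theorem 3 builds on the projection mechanism [NTZ13] and on tracing attacks [BUV14, DSS+15]. Its sampling estimate parallels the quadratic conversion of privacy into replicability in [BGH+23].

## 2 Private Federated Learning with Synthetic Records

Records lie in $\mathcal X=\{0,1\}^d$. The records of Client $j\in[m]$ are i.i.d. from an unknown distribution $D_j$, independently across clients.

A *reference algorithm* $M=(M_1,\dots,M_m)$ reads $r_j\ge0$ records from Client $j$ and returns $M_i(S)$ to Client $i$. Its $N=\sum_jr_j$ input positions are called *slots*. It may be implemented with a trusted server and any amount of interaction. We write $\mathbf D=\prod_jD_j^{r_j}$, and $M_i(\mathbf D)$ for the law of $M_i(S)$ when $S\sim\mathbf D$.

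In our protocol, every client with $r_j\ge1$ holds $n\ge N$ records.

> **Algorithm 1: One-round simulation of $M$**
>
> 1. From $M$ alone, construct a public finite family $\mathcal G$ of test functions on $\mathcal X$ (Appendix D).
> 2. Each Client $j$ with $r_j\ge1$ fits a distribution $P_j$ to its data by Algorithm 2. It publishes $r_j$ independent samples from $P_j$.
> 3. Client $i$ runs $M_i$. It fills its own slots with $r_i$ of its real records and all other slots with the published samples.

The server only forwards messages. Client $j$ sends $r_jd$ bits, exactly as many as it would send to a trusted server running $M$. Its message depends on nothing it receives, so its privacy holds even if everyone else deviates from the protocol.

## 3 Privacy and Accuracy Analysis

### 3.1 Preliminaries

Neighboring datasets differ by the replacement of one record. The trade-off function $T(P,Q)$ gives the least type II error at each type I error for testing $P$ against $Q$. An algorithm is $f$-differentially private ($f$-DP) if its trade-off function on any neighboring datasets is at least $f$. It is $\mu$-GDP if this holds for $f=G_\mu:=T(\mathcal N(0,1),\mathcal N(\mu,1))$.

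We use the following facts from [DRS22]. GDP is preserved by post-processing. An adaptive composition of $k$ steps, each $\mu$-GDP, is $\sqrt k\mu$-GDP. A $\mu$-GDP algorithm is $k\mu$-GDP for changes to $k$ records. By Blackwell's theorem, a pair with $T(P,Q)\ge G_\mu$ is a post-processing of the Gaussian pair. Hence
$$
\int (dQ/dP)^2\,dP\le e^{\mu^2}.\tag{1}
$$
For pure $\varepsilon$-DP, the integral is at most $e^\varepsilon$. The integral is jointly convex in $(P,Q)$, so these bounds pass to mixtures with common weights.

For $\varepsilon\le1$, pure $\varepsilon$-DP implies $2\varepsilon$-GDP. Indeed, its trade-off function is piecewise linear through $(0,1)$, $(a,a)$ and $(1,0)$, where $a=1/(1+e^\varepsilon)\ge\frac12-\frac\varepsilon4$. The convex function $G_{2\varepsilon}$ meets the diagonal at $\Pr[\mathcal N(0,1)>\varepsilon]\le\frac12-\frac\varepsilon3$, so it lies below.

We write $p(g)=\sum_xp(x)g(x)$ for a measure $p$ on $\mathcal X$. Logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants.

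### 3.2 Federated Privacy and Simulation

**Definition 1** ([ZCLS21]). An algorithm satisfies *weak federated $f$-DP* if, for all $i\ne j$, the output of Client $i$ is $f$-DP in the records of Client $j$. It satisfies *strong federated $f$-DP* if, for every $j$, the outputs of all clients other than $j$ are jointly $f$-DP in those records. For $f=G_\mu$ we speak of weak or strong federated $\mu$-GDP.

**Definition 2.** A protocol *$\beta$-simulates* $M$ if, for all $D_1,\dots,D_m$ and all $i$, the law of the output of Client $i$ is within total variation $\beta$ of $M_i(\mathbf D)$. It does so *on average* if the mean of these $m$ distances is at most $\beta$.

Simulation preserves, to within $\beta$, each client's success probability for every criterion that depends on its output and the populations.

**Definition 3.** In a *one-round protocol*, each client sends one message, computed from its own data and from private and public randomness. Each client then computes its output from all the messages and its own information. The protocol is $\mu$-GDP, or $\varepsilon$-DP, if every message has that guarantee for every value of the public randomness.

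By post-processing, such a protocol satisfies the corresponding strong federated guarantee, even when the server joins the coalition.

### 3.3 Analysis

The analysis rests on three lemmas. The first says that a client can privately match its distribution on many test functions, with smaller error on functions that vary little. Define
$$
V_{D,P}(g)=\mathbb E\,(g(x)-g(x'))^2,\qquad x\sim D,\ x'\sim P\text{ independent}.
$$

**Lemma 1.** *Let $\mathcal G$ be a finite nonempty family of functions $\mathcal X\to[-\frac12,\frac12]$. Let $\Lambda\ge\max\{30,d\}$ be an integer and let $\varepsilon_0,\gamma\in(0,1]$. Put*
$$
L=\log\Lambda,\quad J=\Big\lceil\frac{d\log2}{L}\Big\rceil,\quad
\tau=\frac{10L}{\varepsilon_0n}\log\frac{16J\Lambda|\mathcal G|}{\gamma},\quad \kappa=3\tau+\frac4\Lambda .
$$
*Algorithm 2 is an adaptive composition of $2J$ steps, each $\varepsilon_0$-DP. Suppose $\kappa\le\frac14$ and the input is $n$ i.i.d. records from $D$. Then with probability at least $1-2\gamma$ the output $P$ satisfies*
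$$
D(g)-P(g)\le 2V_{D,P}(g)+\kappa\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* See Appendix A.

We will replace the $N$ real records by synthetic ones and apply Lemma 1 once per slot. The $N$ variance terms must have a bounded sum. The second lemma achieves this by averaging over the order of replacement.

For $h:\{0,1\}^N\to[0,1]$, let $\xi$ have independent Bernoulli$(t)$ coordinates, and let $\xi^{s\to a}$ be $\xi$ with coordinate $s$ set to $a$. The Shapley value of slot $s$ is
$$
\phi_s=\int_0^1\mathbb E\big[h(\xi^{s\to1})-h(\xi^{s\to0})\big]\,dt .
$$

**Lemma 2.** *We have $\sum_s\phi_s=h(\mathbf 1)-h(\mathbf 0)$ and $\sum_s\phi_s^2\le\pi^2/4$.*

*Proof.* See Appendix B.

We apply Lemma 2 to the cube spanned by one real dataset and one synthetic dataset. The resulting test functions are indexed by these two datasets, which take $2Nd$ bits to describe. They do not depend on the other clients' distributions. Each client can therefore prepare for all of them in advance, which is why one round suffices.

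The test functions also depend on an event in the output space, and there may be infinitely many events. The third lemma handles this. It is the only step that uses the privacy of $M$.

**Lemma 3.** *Let $\delta\in(0,1]$ and let $(\Phi_x)_{x\in\mathcal X}$ be probability measures on a common space. Suppose that all pairs satisfy (1) with $\mu=1$, or that $x\mapsto\Phi_x$ is $(1,\delta)$-DP. Then there is a set $W\subseteq\{\pm1\}^{\mathcal X}$ of size at most $34\cdot4^d/\delta^2$ with the following property. For every event $E$, the function $x\mapsto\Phi_x(E)$ is uniformly within $2\delta$ of an element of $3\operatorname{conv}(W)$.*

*Proof.* See Appendix C.

**Theorem 1.** *Let $\beta,\mu,\varepsilon\in(0,1]$, and put $\ell=\log(2Nd/\beta)$ and $\bar d=d+\ell$. Let $M$ satisfy weak federated $1$-GDP, or weak federated $(1,\beta/(100N))$-DP. Then Algorithm 1 is a one-round $\mu$-GDP protocol that $\beta$-simulates $M$, provided that*
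$$
n\ge C\,\frac{N\,(N\bar d+\log m)\,\sqrt{\bar d\,\ell}}{\beta^2\mu}.
$$
*With a different choice of $\varepsilon_0$, it is a one-round $\varepsilon$-DP protocol that $\beta$-simulates $M$, provided that*
$$
n\ge C\,\frac{N\,(N\bar d+\log m)\,\bar d}{\beta^2\varepsilon}.
$$

*Proof.* See Appendix D.

If only a bounded loss matters, the reference algorithm need not be private at all.

**Corollary 1.** *Let $M$ be any reference algorithm, and let Client $i$ have a loss $\mathrm{loss}_i(y,x)\in[0,1]$. With the sample sizes and privacy guarantees of Theorem 1, one round suffices to match every client's expected population loss under $M$ to within $\beta$.*

*Proof.* See Appendix D.

### 3.4 Local Private Fitting

Algorithm 2 selects a whole sequence of multiplicative updates with one call to the exponential mechanism [MT07]. If one more update would greatly improve a sequence, then that sequence is much less likely than its extension. The selected sequence is thus nearly a local optimum. To keep the sensitivity small, each weight is confined to a window, and the window is raised between phases when needed.

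Let $\widehat D$ be the empirical distribution. Let $\mathcal Q$ consist of the constant function $-1$ and all functions $g-a$ with $g\in\mathcal G$ and $a\in\{-\frac12+i/\Lambda:0\le i\le\Lambda\}$. Then $|\mathcal Q|\le2\Lambda|\mathcal G|$, and $|q|\le1$ for all $q\in\mathcal Q$.

> **Algorithm 2: Local private fitting**
>
> Set $\lambda=\varepsilon_0n/(10L)$ and $w(x)=\Lambda^{-J}$ for all $x$. For $t=1,\dots,2J$:
>
> 1. Let $A$ be the set of points that have been *served* fewer than $J$ times.
> 2. For every finite word $\sigma$ over $\mathcal Q$, define weights $p_\sigma$ on $A$. Start from $p_\emptyset=\Lambda^{-4}w$. If $p_\sigma(x)>w(x)$, call $x$ *frozen* and set $p_{\sigma q}(x)=p_\sigma(x)$. Otherwise set
> $$p_{\sigma q}(x)=\min\big\{1,\ \max\{\Lambda^{-4}w(x),\ p_\sigma(x)e^{q(x)}\}\big\}.$$
> 3. Sample $\sigma$ with probability proportional to $(2|\mathcal Q|)^{-|\sigma|}e^{\lambda F(\sigma)}$, where
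> $$F(\sigma)=\sum_{x\in A}\Big[\widehat D(x)\log\frac{p_\sigma(x)}{\Lambda^{-4}w(x)}-p_\sigma(x)\Big].$$
> 4. Serve the set $U_t$ of unfrozen points of $A$, and put $p_t=p_\sigma\mathbf 1_{U_t}$. Multiply $w(x)$ by $\Lambda$ at every frozen point.
>
> Output the normalization $P$ of $p=J^{-1}\sum_tp_t$.

## 4 Optimality

### 4.1 One-Round Protocols

The next theorem applies to all one-round protocols, whether or not they use synthetic data.

**Theorem 2.** *Let $N\ge12$, $0<\beta\le1/2000$, $\mu,\varepsilon\in(0,1]$ and $d\ge C\log^2(N/\beta)$. Suppose the clients can be split into two groups that each own at least $N/3$ slots. There is a reference algorithm with a single output bit, both $1$-GDP and $1$-DP, for which the following holds. Any one-round protocol that $\beta$-simulates it with $n$ records per client has*
$$
n\ge c\,\frac{N^2d^{3/2}}{\beta^2\mu}\quad\text{if it is $\mu$-GDP},\qquad
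n\ge c\,\frac{N^2d^{2}}{\beta^2\varepsilon}\quad\text{if it is $\varepsilon$-DP}.
$$

*Proof.* See Appendix E.

The required split exists whenever $m\ge2$ and $r_1=\dots=r_m\ge1$. In that case $\log m\le N$, and the assumption on $d$ gives $\bar d=O(d)$. Theorems 1 and 2 then differ by a factor $O(\sqrt{\log(Nd/\beta)})$ under GDP, and by a constant factor under pure privacy.

### 4.2 The Price of Collusion

We now isolate the cost of collusion by allowing a trusted server and unlimited interaction. We consider a pool of records that serves many clients, most of whom contribute no records. Examples are new members of a federation and outside analysts. Composition suggests that the cost should keep growing with their number. It does not.

**Theorem 3.** *Let $\beta,\mu\in(0,1]$, and suppose that Client $j$ holds $Br_j$ records for an integer $B$.*

*(a) Let $m\ge2N/\beta$ and $B\ge CN\sqrt d/(\beta^2\mu)$. Every weak federated $1$-GDP algorithm can be $\beta$-simulated on average using a single $\mu$-GDP broadcast from a trusted server.*

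*(b) Let $N\ge C$, $d\ge C\log^3N$ and $m\ge N^2d$. There is a weak federated $1$-GDP algorithm such that any strong federated $\mu$-GDP protocol that $\frac1{10}$-simulates it on average has*
$$
B\ge \frac{cN}{\mu}\sqrt{\frac{d}{\log(Nd)}} .
$$

*Proof.* See Appendix F.

Our results concern sample complexity, and the protocols are not computationally efficient. The lower bounds are proved for GDP and pure privacy, and we do not claim them for $(\varepsilon,\delta)$-DP. We leave open how much additional rounds can save when the server is untrusted.

## A Proof of Lemma 1

**Privacy.** We always have $\Lambda^{-4}w\le p_\sigma\le ew$. The coefficient of $\widehat D(x)$ in $F$ therefore lies in $[0,4L+1]$, so $F$ is bounded and has sensitivity at most $5L/n$. Also $\sum_\sigma(2|\mathcal Q|)^{-|\sigma|}=2$. Step 3 is thus a well-defined $\varepsilon_0$-DP exponential mechanism. No other step reads the data.

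**Local optimality.** Fix the history before a phase. For each word $\sigma$ that has an extension with $F(\sigma q)>F(\sigma)+\tau$, choose one such $q$. Then
$$
\Pr[\sigma]\le2|\mathcal Q|e^{-\lambda\tau}\Pr[\sigma q].
$$
Distinct words have distinct extensions, so these words have total probability at most $2|\mathcal Q|e^{-\lambda\tau}$. Comparison with the empty word shows that $F(\sigma)<F(\emptyset)-\tau$ has probability at most $2e^{-\lambda\tau}$. By the choice of $\tau$, with probability at least $1-\gamma$ every phase satisfies
$$
F(\sigma q)\le F(\sigma)+\tau\quad(q\in\mathcal Q),\qquad F(\sigma)\ge F(\emptyset)-\tau.\tag{2}
$$
Assume this from now on.

**The mass of $w$.** We show by induction that $w(\mathcal X)\le\Lambda^3$ throughout. Initially $w(\mathcal X)\le1$. While the bound holds, $F(\emptyset)\ge-1/\Lambda$. Since $F(\sigma)\le4L+1-p_\sigma(A)$, (2) gives $p_\sigma(A)\le5L$. Frozen points have $w<p_\sigma$, so the phase increases $w(\mathcal X)$ by at most $5L\Lambda$. The total stays below
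$$
1+10JL\Lambda\le1+10(d+L)\Lambda\le\Lambda^3 .
$$

**One phase.** Appending $q$ changes weights only on $U_t$. Consider the function $y\mapsto\widehat D(x)\log y-y$. Raising $y$ to the floor $\Lambda^{-4}w(x)$ lowers this function by at most $\Lambda^{-4}w(x)$. Capping $y$ at $1$ does not lower it, because $\widehat D(x)\le1$. Hence
$$
\tau\ge F(\sigma q)-F(\sigma)\ge\widehat D(q\mathbf 1_{U_t})-p_t(e^q-1)-1/\Lambda.\tag{3}
$$

**All phases.** A point with $w(x)=1$ cannot freeze, so each point freezes at most $J$ times. In every phase, each point of $A$ is either frozen or served. After $2J$ phases, every point has therefore been served exactly $J$ times. Summing (3) and dividing by $J$ gives
$$
\widehat D(q)\le p(e^q-1)+2\tau+2/\Lambda\qquad(q\in\mathcal Q).\tag{4}
$$

Taking $q=-1$ gives $p(\mathcal X)\le\frac{5/4}{1-1/e}\le2$. Given $g\in\mathcal G$, choose a grid point $a$ with $0\le a-P(g)\le1/\Lambda$ and take $q=g-a$. Then $P(q)\le0$ and $P(q^2)\le\operatorname{Var}_Pg+\Lambda^{-2}$. Using $e^q-1\le q+q^2$ in (4), we obtain
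$$
\widehat D(g)-P(g)\le2\operatorname{Var}_Pg+2\tau+4/\Lambda .
$$

**From the sample to the population.** The same inequality for the exponential gives
$$
\mathbb E\,e^{n(D(g)-\widehat D(g))}\le e^{n\operatorname{Var}_Dg}.
$$
So, except with probability $|\mathcal G|e^{-n\tau}\le\gamma$, every $g\in\mathcal G$ satisfies $D(g)-\widehat D(g)\le\operatorname{Var}_Dg+\tau$. Add the two bounds and use $\operatorname{Var}_Dg+\operatorname{Var}_Pg\le V_{D,P}(g)$. ∎

## B Proof of Lemma 2

Let $\partial_s(t)$ be the integrand in the definition of $\phi_s$. Then $\frac d{dt}\mathbb Eh(\xi)=\sum_s\partial_s(t)$, and integrating gives the first claim.

The variables $(\xi_s-t)/\sqrt{t(1-t)}$ are centered and orthonormal. Their inner products with $h(\xi)$ are $\sqrt{t(1-t)}\,\partial_s(t)$. Bessel's inequality gives
$$
t(1-t)\sum_s\partial_s(t)^2\le\operatorname{Var}h(\xi)\le\tfrac14 .
$$
By the triangle inequality, $\|\phi\|_2\le\int_0^1\frac{dt}{2\sqrt{t(1-t)}}=\frac\pi2$. ∎

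## C Proof of Lemma 3

Fix $x_0\in\mathcal X$. Under the first assumption, let $\rho_x=d\Phi_x/d\Phi_{x_0}$. Under the second, let $\rho_x$ be the density of $\min\{\Phi_x,e\Phi_{x_0}\}$ with respect to $\Phi_{x_0}$. In both cases, working in $L^2(\Phi_{x_0})$,
$$
\|\rho_x\|^2\le e,\qquad|\Phi_x(E)-\langle\rho_x,\mathbf 1_E\rangle|\le\delta .
$$
Add one coordinate to extend $\rho_x/\sqrt e$ to a unit vector $\varphi_x$. The span of these vectors has dimension $H\le2^d$. Projecting $(\mathbf 1_E,0)$ onto it gives a vector $v_E$ with $\|v_E\|\le1$ and $\langle\rho_x,\mathbf 1_E\rangle=\sqrt e\,\langle\varphi_x,v_E\rangle$.

Draw $R=\lceil16\cdot4^d/\delta^2\rceil$ independent standard Gaussian vectors $\omega_i$ in the span, and put
$$
s_i(x)=\operatorname{sign}\langle\varphi_x,\omega_i\rangle,\qquad
\widehat\varphi_x=\frac{\sqrt{\pi/2}}{R}\sum_is_i(x)\,\omega_i,\qquad
\Sigma=\frac1R\sum_i\omega_i\omega_i^\top .
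$$
Then $\mathbb E\widehat\varphi_x=\varphi_x$, and
$$
\mathbb E\sum_x\|\widehat\varphi_x-\varphi_x\|^2\le\frac{\pi\,4^d}{2R},\qquad
\mathbb E\|\Sigma-I\|_F^2=\frac{H(H+1)}R .
$$
By Markov's inequality, with probability at least $1-\frac{\pi e}{32}-\frac18>0$ we have both $\max_x\|\widehat\varphi_x-\varphi_x\|\le\delta/\sqrt e$ and $\Sigma\preceq2I$. Fix such a draw and let $W=\{\pm s_i\}$.

The function $x\mapsto\sqrt e\,\langle\widehat\varphi_x,v_E\rangle$ is uniformly within $2\delta$ of $\Phi_x(E)$. It is a linear combination of the $s_i$. The absolute values of its coefficients sum to
$$
\frac{\sqrt{e\pi/2}}{R}\sum_i|\langle\omega_i,v_E\rangle|\le\sqrt{e\pi/2}\,\sqrt{v_E^\top\Sigma v_E}\le\sqrt{e\pi}<3 .\qquad∎
$$

## D Proofs of Theorem 1 and Corollary 1

Set $\eta=\beta/100$, $\delta=\gamma=\eta/N$ and $\Lambda=\lceil8Nd/\eta^2\rceil$.

**The test functions.** Fix a client $i$, a slot $s$ that it does not own, and $u,v\in\mathcal X^N$. Draw $t$ uniformly from $[0,1]$. Put $x$ in slot $s$. Independently in every other slot $s'$, put $u_{s'}$ with probability $t$ and $v_{s'}$ otherwise. Let $\Phi^{i,s,u,v}_x$ be the law of $M_i$ on this random dataset. It does not depend on $u_s$ or $v_s$.

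The mixing weights do not depend on $x$. By weak federated privacy, each family $\Phi^{i,s,u,v}$ therefore satisfies the hypothesis of Lemma 3. Let $\mathcal G$ contain the zero function and all functions
$$
\frac{3\eta}N(w_1+\dots+w_N),
$$
where $w_1,\dots,w_N$ belong to the set $W$ of one such family. There are at most $mN4^{Nd}$ families, so $\log|\mathcal G|=O(N\bar d+\log m)$.

**Privacy and sample size.** For GDP, take $\varepsilon_0=\mu/(2\sqrt{2J})$. For pure privacy, take $\varepsilon_0=\varepsilon/(2J)$. Composition gives the required guarantee for each message.

We have $L=\Theta(\ell)$ and $JL=O(\bar d)$. So $L/\varepsilon_0$ is $O(\sqrt{\bar d\ell}/\mu)$ in the first case and $O(\bar d/\varepsilon)$ in the second. Also $\log(16J\Lambda|\mathcal G|/\gamma)=O(N\bar d+\log m)$. The stated sample sizes thus give $\kappa\le\eta^2/N$.

**One slot.** Fix $i$. At most $N$ clients own slots. Except with probability $2\eta$, the conclusion of Lemma 1 holds for all of them other than $i$. Condition on such distributions $(P_j)_{j\ne i}$. The records of Client $i$ are independent of this conditioning.

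Let $g(x)=\Phi_x(E)$ for any of the families and any event $E$. Let $\bar g\in3\operatorname{conv}(W)$ be its approximation from Lemma 3. Draw $w_1,\dots,w_N$ i.i.d. from $W$ with mean $\bar g/3$, and set $\tilde g=\frac3N\sum_lw_l$. Writing $V=V_{D_j,P_j}$, we have
$$
\eta\tilde g\in\mathcal G,\qquad\mathbb E\tilde g=\bar g,\qquad\mathbb EV(\tilde g)\le V(\bar g)+36/N .
$$
Apply Lemma 1 to $\eta\tilde g$, take the expectation over $\tilde g$, and divide by $\eta$. This gives
$$
D_j(\bar g)-P_j(\bar g)\le2\eta V(\bar g)+73\eta/N .
$$
Since $\|g-\bar g\|_\infty\le2\delta$, we have $V(\bar g)\le2V(g)+32\delta^2$. Therefore
$$
D_j(g)-P_j(g)\le4\eta\,V_{D_j,P_j}(g)+78\eta/N.\tag{5}
$$

**All slots.** Let $u\sim\mathbf D$. In the slots of Client $i$, put $v_s=u_s$. In each slot of a client $j\ne i$, draw $v_s\sim P_j$ independently. Then $M_i(v)$ has the conditional law of the protocol's output.

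Fix an event $E$. For $\xi\in\{0,1\}^N$, form a dataset by taking $u_s$ where $\xi_s=1$ and $v_s$ elsewhere. Let $h(\xi)$ be the probability that $M_i$ lands in $E$ on this dataset. The slots of Client $i$ have Shapley value zero. For the other slots,
$$
\phi_s=g_s(u_s)-g_s(v_s),\qquad g_s(x)=\Phi_x^{i,s,u,v}(E).
$$
The random function $g_s$ is independent of $(u_s,v_s)$. Applying (5) conditionally on the other slots gives $\mathbb E\phi_s\le4\eta\,\mathbb E\phi_s^2+78\eta/N$. By Lemma 2,
$$
\Pr[M_i(u)\in E]-\Pr[M_i(v)\in E]=\mathbb E\sum_s\phi_s\le(\pi^2+78)\eta\le88\eta .
$$
This holds for every $E$. Adding the failure probability bounds the total variation distance by $90\eta\le\beta$. ∎

**Proof of Corollary 1.** For each $i$ and each test point $z\in\mathcal X$, replace $\Pr[M_i(S)\in E]$ in the construction by $\mathbb E\,\mathrm{loss}_i(M_i(S),z)$. This produces at most $mN2^d4^{Nd}$ functions $g:\mathcal X\to[0,1]$. Let $\mathcal G$ consist of zero and the functions $\pm\eta g$. Lemma 1 gives (5) for $\pm g$ directly, without Lemma 3. The last step of the proof then bounds the absolute difference of expected losses by $\beta$ for each $z$. Average over $z\sim D_i$. ∎

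## E Proof of Theorem 2

Call the two groups *index clients* and *signal clients*, and let them own $N_0$ and $N_1$ slots. The index clients' data will specify one of $2^{\Omega(Nd)}$ queries. The signal clients must send their messages without knowing which.

**Queries.** Let $b=\lfloor(d-1)/2\rfloor$ and $\mathbb F=\mathbb F_{2^b}$. Read a record as $(u,v,s)\in\mathbb F^2\times\{\pm1\}$, ignoring any remaining bit. Let $\mathcal A$ be the set of polynomials over $\mathbb F$ of degree less than $N_0$, so that $|\mathcal A|=2^{bN_0}$. For $a\in\mathcal A$ put
$$
q_a(u,v,s)=s\,(-1)^{\operatorname{Tr}(a(u)v)} .
$$
Let $U$ be uniform on $\mathcal X$. Then $U(q_a)=0$, and for $a\ne a'$,
$$
0\le U(q_aq_{a'})=\Pr_u[a(u)=a'(u)]\le N2^{-b}.\tag{6}
$$

**The reference algorithm.** If two index records have the same $u$, output a fair bit. Otherwise, interpolate the polynomial $a\in\mathcal A$ through their pairs $(u,v)$, and output $1$ with probability
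$$
\frac12+\frac1{10}\sin\Big(\theta\sum_{\text{signal records }x}q_a(x)\Big),\qquad\theta=N_1^{-1/2}.
$$
All clients receive this bit. The probability always lies in $[0.4,0.6]$, so the algorithm is $\frac12$-DP and hence $1$-GDP.

**Two priors.** Put
$$
\alpha=\frac{640\beta}{\sqrt{N_1}},\qquad K=\Big\lfloor\frac{\log|\mathcal A|}{2\alpha^2}\Big\rfloor=\Theta\Big(\frac{N^2d}{\beta^2}\Big).
$$
Under the prior with sign $\pm$, draw $a$ uniformly from $\mathcal A$. Index clients have records $(u,a(u),1)$ with $u$ uniform. Independently for each signal client, draw $z_1,\dots,z_K$ i.i.d. from $(1\pm\alpha q_a)U$. That client's distribution is uniform on this list.

**A simulator distinguishes the priors.** By Hoeffding's inequality, every signal client has $\pm D_j(q_a)\in[\alpha/2,3\alpha/2]$, except with probability $2Ne^{-K\alpha^2/8}\le\beta/4$. Suppose this holds with the plus sign, and let $\alpha_l$ be the mean of $q_a$ in signal slot $l$. The expected sine equals
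$$
\operatorname{Im}\prod_{l=1}^{N_1}(\cos\theta+\mathrm i\,\alpha_l\sin\theta).
$$
The product has modulus at least $\cos^{N_1}\theta\ge\frac12$. Each factor has argument $\arctan(\alpha_l\tan\theta)\in[\alpha\theta/4,\,3\alpha\theta]$. The total argument thus lies in $[160\beta,1920\beta]\subseteq[0,1]$, and the expected sine is at least $40\beta$.

The index records have distinct values of $u$ with probability at least $\frac12$. So the reference algorithm outputs $1$ with probability at least $\frac12+2\beta$. By symmetry, this probability is at most $\frac12-2\beta$ with the minus sign. In a $\beta$-simulation, the laws of an index client's output under the two priors therefore differ by at least $3\beta/2$ in total variation.

**Private messages do not distinguish them.** Fix the public randomness. Let $k_0=\lfloor\sqrt{b/3}/\mu\rfloor$ for GDP and $k_0=\lfloor b/(3\varepsilon)\rfloor$ for pure privacy. Suppose that
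$$
n\le Kk_0/(2e).\tag{7}
$$
The dataset of a signal client is $(z_{I_1},\dots,z_{I_n})$, where the indices are independent and uniform on $[K]$. Some index occurs more than $k_0$ times with probability at most $K(en/(Kk_0))^{k_0}\le K2^{-k_0}$. Fix indices for which this does not happen. By group privacy and (1), changing one $z_k$ gives two message laws whose likelihood ratio has second moment at most $e^{b/3}\le2^{b/2}$.

Fix a sign. We compare the message with the one obtained when all $z_k$ are drawn from $U$, switching one point at a time. At step $k$, the points $z_{<k}$ have law $(1\pm\alpha q_a)U$ and the points $z_{>k}$ have law $U$. Let $\pi$ be the posterior of $a$ given $z_{<k}$. Bounding a maximum by a Euclidean norm gives
$$
\mathbb E\max_a\pi(a)=\frac1{|\mathcal A|}\,\mathbb E_U\max_a\prod_{l<k}(1\pm\alpha q_a(z_l))
\le\frac{(1+\alpha^2)^{K/2}}{|\mathcal A|^{1/2}}\le|\mathcal A|^{-1/4}\le2^{-b}.\tag{8}
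$$

Condition on $z_{<k}$. Let $\Phi_x$ be the law of the message when $z_k=x$, averaged over $z_{>k}$. It does not depend on $a$. Fix $x_0$ and set $\rho_y(x)=(d\Phi_x/d\Phi_{x_0})(y)$. For $y\sim\Phi_{x_0}$, we have $\mathbb E_yU(\rho_y^2)\le2^{b/2}$. Given $a$, switching the law of $z_k$ changes the law of the message by
$$
\tfrac\alpha2\,\mathbb E_y|U(q_a\rho_y)|
$$
in total variation.

By (6), the Gram matrix of the functions $\sqrt{\pi(a)}\,q_a$ in $L^2(U)$ has off-diagonal Frobenius norm at most $N2^{-b}$. Its operator norm is thus at most $\max_a\pi(a)+N2^{-b}$. Hence
$$
\sum_a\pi(a)\,U(q_a\rho_y)^2\le\big(\max_a\pi(a)+N2^{-b}\big)\,U(\rho_y^2).
$$
By Cauchy–Schwarz and (8), the expected change at step $k$ is at most $\sqrt N\,2^{-b/4}$.

Given $a$, the signal clients' messages are independent. Everything else that an index client sees is independent of them and has the same law under both signs. Summing over points, clients and signs, its two views differ by at most
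$$
2NK\big(\sqrt N\,2^{-b/4}+2^{-k_0}\big).
$$
This is less than $\beta$ when $d\ge C\log^2(N/\beta)$, a contradiction. So (7) fails, which gives both bounds. ∎

## F Proof of Theorem 3

### F.1 Upper Bound

At most $N$ clients own slots, and they contribute at most $N/m\le\beta/2$ to the average error. It suffices to achieve average error $\beta/2$ over the remaining $k$ clients. For these clients, $M_i$ is $1$-GDP in every slot.

**An embedding.** Let $Z$ be an array with $B\ge2$ records for each slot. Choose one record uniformly for each slot and run $M_i$. Let $\psi_i(Z)$ be the density of the resulting law with respect to $\sum_SM_i(S)$. Let $\psi_i^*$ be the density of $M_i(\mathbf D)$. In the direct sum of the $L^2$ spaces, define the unit vectors
$$
v(Z)=k^{-1/2}\big(\sqrt{\psi_i(Z)}\big)_i,\qquad v^*=k^{-1/2}\big(\sqrt{\psi_i^*}\big)_i .
$$
Total variation is at most the $L^2$ distance between square roots of densities. So $\|v(Z)-v^*\|$ bounds the average error when the clients sample from $Z$.

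**Sensitivity.** Change one entry of $Z$ from $x$ to $x'$. The two densities have the form
$$
\psi=(1-\tfrac1B)R+\tfrac1B\Phi_x,\qquad\psi'=(1-\tfrac1B)R+\tfrac1B\Phi_{x'},
$$
where $R$ is the average of $\Phi_{x''}$ over the other entries $x''$ of that slot. By (1) and convexity, $\int(\Phi_x-R)^2/R\le e-1$, and likewise for $x'$. Since $\psi+\psi'\ge R$,
$$
\int\big(\sqrt\psi-\sqrt{\psi'}\big)^2\le\frac1{B^2}\int\frac{(\Phi_x-\Phi_{x'})^2}{R}\le\frac{4(e-1)}{B^2}.
$$
So $v$ has sensitivity at most $3/B$.

**Sampling error.** Let $Z$ be the array of real records. Then $\mathbb E\psi_i(Z)=\psi_i^*$, so Jensen's inequality gives $0\le\mathbb Ev(Z)\le v^*$ pointwise. Applying the Efron–Stein inequality to the $NB$ independent entries,
$$
\mathbb E\|v(Z)-v^*\|^2\le2-2\|\mathbb Ev(Z)\|^2=2\,\mathbb E\|v(Z)-\mathbb Ev(Z)\|^2\le9N/B.\tag{9}
$$
Let $\mathcal T$ be the set of all arrays with $B_0=\lceil1296N/\beta^2\rceil\le B$ records per slot. By (9) with $B_0$ in place of $B$, some fixed $T^*\in\mathcal T$ has $\|v(T^*)-v^*\|\le3\sqrt{N/B_0}$.

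**The broadcast.** Let $\xi$ be a standard Gaussian vector in the finite-dimensional span of all possible vectors $v(Z)$ and $v(T)$. With $\sigma=3/(B\mu)$, the server broadcasts an array $\widehat T\in\mathcal T$ that minimizes $\|v(Z)+\sigma\xi-v(T)\|$. This is a post-processing of a $\mu$-GDP Gaussian mechanism. Client $i$ samples from $\psi_i(\widehat T)$.

Let $\Gamma$ be the maximum over $T\in\mathcal T$ of $\langle\xi,v(T)-v(T^*)\rangle/\|v(T)-v(T^*)\|$, with $0/0=0$. Then $\mathbb E\Gamma\le\sqrt{2\log|\mathcal T|}\le\sqrt{2NB_0d}$. Write $x=\|v(\widehat T)-v(Z)\|$ and $a=\|v(T^*)-v(Z)\|$. Minimality gives $x^2-a^2\le2\sigma\Gamma(x+a)$, so $x\le a+2\sigma\Gamma$. Consequently,
$$
\mathbb E\|v(\widehat T)-v^*\|\le9\sqrt{N/B_0}+\frac{6\sqrt{2NB_0d}}{B\mu}\le\frac\beta2 .\qquad∎
$$

### F.2 Lower Bound

**The reference algorithm.** Put
$$
K=\lfloor N^2/10^6\rfloor,\qquad t=\lceil\log_2(N^3d)\rceil,\qquad p=2\lfloor d/(2t)\rfloor,\qquad k=Kp.
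$$
For large $C$, we have $K\ge N$, and $p$ exceeds any prescribed constant multiple of $\log^2N$.

Read $pt$ bits of a record as a polynomial of degree less than $p$ over $\mathbb F_{2^t}$. Evaluate it at $kN\le2^t$ distinct points and keep one bit of each value. This defines maps $\chi_1,\dots,\chi_k:\mathcal X\to\{\pm1\}^N$. On a uniform record, their $kN$ coordinates are $p$-wise independent uniform signs.

Divide the clients without slots into groups of size $k$. The complete groups contain at least $m-N-k\ge m/2$ clients. The $i$th member of each complete group receives
$$
y_i=\sum_{s=1}^N\chi_i(x_s)+\mathcal N(0,4N\,I_N).
$$
All other clients receive a constant. The sum has sensitivity $2\sqrt N$, so this algorithm satisfies weak federated $1$-GDP.

Draw $z_1,\dots,z_K$ independently and uniformly from $\mathcal X$, and let every $D_j$ be uniform on this list. Put $w_i=\sum_l\chi_i(z_l)$. Let $\hat y_i=y_i/\|y_i\|$, or a fixed unit vector if $y_i=0$. Say that member $i$ *succeeds* if $\langle\hat y_i,w_i\rangle\ge N/16$.

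**The reference algorithm usually succeeds.** Drop the index $i$, and condition on the list positions of the $N$ sampled records. The coordinate products $y_cw_c$ are then pairwise independent, each with mean $N$. For a sum of independent weighted signs and centered Gaussians, the fourth moment is at most three times the squared second moment. By Cauchy–Schwarz, the conditional second moment of $y_cw_c$ is thus at most $3K$ times that of $y_c$.

Unconditionally, $\mathbb Ey_c^2\le5N+N^2/K\le6N$. Hence
$$
\mathbb E\langle y,w\rangle=N^2,\qquad\operatorname{Var}\langle y,w\rangle\le18N^2K,\qquad\mathbb E\|y\|^2\le6N^2 .
$$
With probability at least $0.8$, we have $\langle y,w\rangle\ge N^2/2$ and $\|y\|\le8N$, and the member succeeds.

In a $\frac1{10}$-simulation on average, some fixed group has mean error at most $0.2$, averaged over the list. The expected fraction of its members who succeed is at least $0.6$. From now on, $y=(y_1,\dots,y_k)$ denotes the simulated outputs of this group. No member holds records, so strong federated privacy makes $y$ jointly $\mu$-GDP in every record.

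**Joint privacy prevents success.** Let $k_0=\lfloor\sqrt p/\mu\rfloor$ and suppose that $NB\le Kk_0/(2e)$. As in Appendix E, every list position is sampled at most $k_0$ times, except with probability $K2^{-k_0}$. Condition on such positions. Define
$$
v_l=\big(\langle\hat y_i,\chi_i(z_l)\rangle\big)_{i\le k},\qquad s=\sum_lv_l=\big(\langle\hat y_i,w_i\rangle\big)_{i\le k}.
$$
We claim that, with high probability, every $l$ satisfies
$$
\|v_l\|\le8\sqrt k,\qquad\langle v_l,s-v_l\rangle\le8\sqrt p\,\|s-v_l\|.\tag{10}
$$

First run the protocol with an independent copy of $z_l$ in its input, while keeping $z_l$ in the definition of $v_l$. Then $z_l$ is independent of $y$ and $z_{-l}$, which determine $s-v_l$. Given these, $v_l$ is the image of $p$-wise independent signs under a matrix with $k$ orthonormal rows.

Since $p$ is even, the $p$th moments below are the same as for fully independent signs. By Jensen's inequality, they are at most the corresponding moments for independent $\mathcal N(0,\pi/2)$ variables. As $p\le k$, for every fixed vector $a$,
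$$
\mathbb E\|v_l\|^p\le(\pi k)^{p/2},\qquad\mathbb E\langle v_l,a\rangle^p\le(\pi p)^{p/2}\|a\|^p .
$$
So (10) fails in this experiment with probability at most $2\cdot4^{-p}$.

The actual input differs in at most $k_0$ records, and $(k_0\mu)^2\le p$. By (1) and Cauchy–Schwarz, (10) fails in the actual experiment with probability at most $(2e^p4^{-p})^{1/2}$. The total failure probability is therefore at most
$$
K\big(2^{-k_0}+\sqrt2\,(e/4)^{p/2}\big)\le0.1 .
$$

When (10) holds for every $l$,
$$
\|s\|^2=\sum_l\langle v_l,s\rangle\le64Kk+8K\sqrt p\,\big(\|s\|+8\sqrt k\big)\le128Kk+8\sqrt{Kk}\,\|s\| .
$$
Thus $\|s\|\le16\sqrt{Kk}$. The fraction of coordinates of $s$ that reach $N/16$ is then at most $2^{16}K/N^2<0.1$. The expected fraction of successes is at most $0.2$, which contradicts the bound $0.6$.

We conclude that $NB>Kk_0/(2e)$, and hence $B\ge cN\sqrt{d/\log(Nd)}/\mu$. ∎
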